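# BEYOND THE KERNEL LIMIT: ENDPOINT CENTRAL LIMIT THEOREMS FOR FLOW MATCHING AT FINITE WIDTH AND FINITE TRAINING TIME

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The endpoint central limit theorem (CLT) for flow matching posterior estimation (FMPE) is known for a two-layer network whose width $M$ and training time $\tau$ are sent to infinity before the sample size $N$. We remove both preliminary limits, keeping the network, the training rule and the fourth-moment assumption. Given the initialization, a CLT holds uniformly over all widths and all times $\tau\le TM$, a horizon on which the network learns features. Over random initializations, the endpoint is asymptotically normal with covariance $V_t/N+\Sigma_t/M$, where $t=\tau/M$ and no relation between $N$ and $M$ is required. On this horizon, after a logarithmic burn-in, the kernel-limit CLT holds along all sampling trajectories exactly when $M\gg N$ and $\tau\ll M/\sqrt N$. We also cover fixed networks of any depth and, under stronger moment conditions, minibatch training.

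## 1 INTRODUCTION

FMPE (Dax et al., 2023) approximates a Bayesian posterior by fitting a velocity field to simulated data and transporting base noise along it. A posterior sample is the endpoint of an ordinary differential equation (ODE), and it changes whenever the field is refitted. Anonymous (2026) proved a CLT for this endpoint and turned its $N^{-1/2}$ rate into a diagnostic for FMPE pipelines.

That theorem takes $M\to\infty$, then $\tau\to\infty$, then $N\to\infty$. The first two limits replace the network by kernel ridge regression, and finite and deeper architectures are left open. This raises a question: *what is the law of the endpoint of the network that is actually trained?* Closeness to the kernel limit cannot settle it. The initialization contributes noise of order $M^{-1/2}$, and the hidden weights travel a distance of order $\tau/M$. Either effect can exceed $N^{-1/2}$.

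We treat training as a system with two speeds. Output weights relax in time of order one, while hidden weights move in time of order $M$. Our main tool is a stability estimate that does not depend on the ratio of the speeds and that tolerates unbounded weights and heavy-tailed data.

It gives four results. First, conditionally on the initialization, the endpoint CLT holds uniformly over $M\ge1$ and $\tau\le TM$, with a normal approximation error of order $N^{-1/2}$ under sixth moments. Second, a joint CLT in $N$ and $M$ identifies the moving centre and both covariances. Third, we find necessary and sufficient conditions for the kernel-limit CLT to describe a finite network. Fourth, for stochastic gradient descent (SGD) we identify a third covariance term.

## 2 PRELIMINARIES

This section fixes the model, states the theorem to be improved, and reviews related work.

### 2.1 Flow matching posterior estimation

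A training triple $W=(Z,\Theta,X)$ consists of base noise $Z\in\mathbb R^d$ and an independent simulated pair $(\Theta,X)\in\mathbb R^d\times\mathbb R^m$. Put $S(W)=1+|W|^2$. The regression target is $\Delta=\Theta-Z$, and the input at path time $s$ is
$$a_s=(s,Z+s\Delta,X,1)\in\mathcal U=[0,1]\times\mathbb R^d\times\mathbb R^m\times\{1\}\subset\mathbb R^p .$$
For i.i.d. triples $W_1,\dots,W_N$, define laws on pairs $(a,\Delta)$ by
$$P_Wg=\int_0^1g(a_s,\Delta)\,ds,\qquad P=\mathbb EP_W,\qquad P_N=\frac1N\sum_iP_{W_i}.$$

A *probe* is a point $(s,z,x)\in[0,1]\times\mathbb R^d\times\mathbb R^m$. For a field $f:\mathcal U\to\mathbb R^d$, the endpoint $R(f)$ at this probe is $\vartheta_s$, where $\dot\vartheta_u=f(u,\vartheta_u,x,1)$ and $\vartheta_0=z$. Posterior samples correspond to $s=1$.

### 2.2 Neural network and training

The network and its loss are
$$f(a)=\frac1{\sqrt M}\sum_{j=1}^Mc_j\,\varphi(w_j,a),\qquad P_N|\Delta-f(a)|^2+\lambda\sum_j|c_j|^2,\tag{1}$$
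with $\lambda>0$ fixed. The *two-layer SiLU network* has $\varphi(w,a)=\sigma(w^\top a)$, where $\sigma(u)=u/(1+e^{-u})$. To accommodate depth, we allow general units $\varphi:\mathbb R^q\times\mathbb R^p\to\mathbb R^k$, with $c_j\in\mathbb R^{d\times k}$.

Initially $c_j=0$ and $w_j=\alpha_j$. The $\alpha_j$ are i.i.d. with law $\gamma=\mathcal N(0,I_q)$ and independent of the data, and $\gamma_M=M^{-1}\sum_{j\le M}\delta_{\alpha_j}$. All weights follow the Euclidean gradient flow of (1). We write $\hat R_{N,M,\tau}$ for the endpoint after training time $\tau$. We write $R_{M,\tau}$ for the endpoint obtained from the same initialization with $P$ in place of $P_N$.

### 2.3 Ridge regression limit

Among fields $f(a)=\int b(\alpha)\sigma(\alpha^\top a)\,d\gamma$, let $v_\lambda$ and $\hat v_{N,\lambda}$ minimize $Q|\Delta-f|^2+\lambda\int|b|^2d\gamma$ for $Q=P$ and $Q=P_N$ respectively. Put $R_\lambda=R(v_\lambda)$. For the two-layer SiLU network with $\mathbb ES^2<\infty$, Anonymous (2026, Theorems 1 and 2) proves
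$$\lim_{\tau\to\infty}\lim_{M\to\infty}\hat R_{N,M,\tau}=R(\hat v_{N,\lambda}),\qquad\sqrt N\big(R(\hat v_{N,\lambda})-R_\lambda\big)\Rightarrow\mathcal N(0,V_\lambda).\tag{2}$$

### 2.4 Related work

**Endpoint variability.** Besides (2), the closest result is that of Mena et al. (2025), who prove CLTs for rectified flows built from nonparametric regression and density estimators. We take the linearization of the sampling ODE from these two papers. He et al. (2026) give error bounds, rather than limit laws, for flow matching networks trained in the kernel regime.

**Fluctuations of training.** CLTs in the width, for a fixed data law or dataset, are due to Sirignano & Spiliopoulos (2018), Chen et al. (2020), Yu & Spiliopoulos (2020) and Pham & Nguyen (2021). Descours & Lacour (2026) treat nonlinear observables, and Wen et al. (2026) treat finite tensor programs. In the other direction, Li & Giessing (2026) obtain time-uniform Gaussian limits in the sample size by linearizing an empirical gradient flow around the population flow. At a fixed architecture, our expansion is of that type. To our knowledge, the uniformity in width and the joint limit on the horizon $\tau\asymp M$ are new. The separation of sampling variance from optimization variance appears in Neal et al. (2018), and the Ornstein–Uhlenbeck description of SGD noise in Mandt et al. (2017), among others.

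**Two-timescale training.** Eliminating a fast variable goes back to Tikhonov (1952). For output layers it has been studied by Marion & Berthier (2023), Takakura & Suzuki (2024) and Barboni et al. (2025). Our limiting dynamics is the variable projection flow of that literature, and our contribution concerns the fluctuations around it. We compare neurons through their initial values, as in the coupling of Sznitman (1991).

## 3 ENDPOINT VARIABILITY DIAGNOSTIC

The diagnostic of Anonymous (2026) computes the sample variance $\hat s^2$ of a scalar endpoint over $n_0$ fits and tests whether $\hat s$ decays with exponent $1/2$ in $N$. The results of Section 4 show that the outcome depends on what is resampled between fits.

**Independent runs.** For SGD with step size $\eta$ and batch size $B$, the endpoint is approximately
$$\mathcal N\Big(R_t,\ \frac{V_t}N+\frac{\Sigma_t}M+\frac{\eta\,\Xi_t}B\Big),\qquad t=\frac\tau M.\tag{3}$$
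The standard deviation in (3) has local exponent
$$\frac12\cdot\frac{V_t/N}{V_t/N+\Sigma_t/M+\eta\Xi_t/B}.$$
This is half the share of the variance that is due to the data. It falls towards zero when initialization or minibatch noise dominates.

**Shared initialization.** Suppose that the fits use gradient flow, independent datasets and a common initialization. At any fixed $M$ and $\tau$ with $V_{M,\tau}>0$, Theorem 1 gives $(n_0-1)N\hat s^2/V_{M,\tau}\Rightarrow\chi^2_{n_0-1}$. The null model of the diagnostic is then valid even for a single neuron or a very short run. Low capacity and early stopping do not by themselves change the exponent.

## 4 THEORY

Section 4.1 rewrites training as a two-speed system, and Section 4.2 states the limit theorems. The assumptions are in Appendix B; for the two-layer SiLU network they reduce to $\mathbb ES^2<\infty$. Appendix C states the supporting lemmas, and Appendix D contains all proofs. Throughout, $T<\infty$ is arbitrary and fixed.

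### 4.1 Neural network training and two-speed limit

Label each neuron by its initial weight $\alpha$. Put $b=\sqrt M\,c$, $\omega=(b,w)$ and $F(\omega,a)=b\varphi(w,a)$. For a data law $Q$, a label law $\rho$ and $\epsilon\in[0,1]$, the *system $(Q,\rho,\epsilon)$* is
$$\epsilon\dot b_t=2\Psi_t(w_t)-2\lambda b_t,\qquad\dot w_t=2D\Psi_t(w_t)^*b_t,\qquad w_0(\alpha)=\alpha,\quad\epsilon b_0=0,\tag{4}$$
where
$$f_t(a)=\rho[F(\omega_t,a)],\qquad r_t=\Delta-f_t(a),\qquad\Psi_t(w)=Q[r_t\,\varphi(w,a)^\top].$$
Here $\rho[\cdot]$ integrates over the label. We impose (4) at every $\alpha\in\mathbb R^q$, including labels outside the support of $\rho$.

Differentiating (1) shows that the trained network is the system $(P_N,\gamma_M,1/M)$ at time $t=\tau/M$. When $\epsilon=0$, the first equation says that $b_t$ solves ridge regression on the current features.

Fix a large constant $K$. A system is *admissible* if $Q(|a|+|\Delta|)^4\le K$, $\rho[e^{|\alpha|^2/4}]\le K$, and $\rho$ has finite support when $\epsilon>0$.

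**Proposition 1.** *Under Assumption B.2, an admissible system has a unique solution on $[0,T]$ that grows at most linearly in $\alpha$. It satisfies $|\omega_t|+|\dot w_t|\le C(1+|\alpha|)$. If $\epsilon=0$, then $b_t$ is also $C^1$ in $t$, with $|\dot b_t|\le C(1+|\alpha|)$. The constant is the same for all admissible systems.*

Let $v_t$ be the field of $(P,\gamma,0)$, and put $R_t=R(v_t)$. For the two-layer SiLU network, $v_0=v_\lambda$ and $R_0=R_\lambda$.

### 4.2 Two-speed limit to endpoint CLT

Let $\operatorname{dist}(U,U')=\sup_h|\mathbb Eh(U)-\mathbb Eh(U')|$, where $h$ and its first three derivatives are bounded by one. This distance metrizes weak convergence.

**Theorem 1 (Every width).** *Let Assumptions B.1 and B.2 hold. Fix an initialization with $\sup_M\gamma_M[e^{|\alpha|^2/4}]<\infty$; almost every initialization has this property. There are centred functions $\xi_{M,\tau}$ with $|\xi_{M,\tau}(W)|\le CS(W)$ such that*
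$$\sup\Big|\hat R_{N,M,\tau}-R_{M,\tau}-\frac1N\sum_{i}\xi_{M,\tau}(W_i)\Big|=O_p(N^{-3/4}).\tag{5}$$
*The supremum is over all $M\ge1$, all $\tau\le TM$ and any fixed bounded set of probes. With the same supremum and $V_{M,\tau}=\operatorname{Cov}\xi_{M,\tau}(W)$,*
$$\sup\operatorname{dist}\Big(\sqrt N(\hat R_{N,M,\tau}-R_{M,\tau}),\ \mathcal N(0,V_{M,\tau})\Big)\to0.\tag{6}$$
*If $\mathbb ES^3<\infty$, the left side of (5) is $O_p(N^{-1})$ and that of (6) is $O(N^{-1/2})$.*

**Corollary 1 (Every depth).** *Let Assumption B.1 hold. Take a SiLU multilayer perceptron of any fixed depth and layer widths, with any fixed initial hidden parameters. Let its linear output layer start at zero and carry the ridge penalty. Then the conclusions of Theorem 1 hold for this network, uniformly over $\tau\le T$.*

The remaining results include the randomness of the initialization.

**Theorem 2 (Joint endpoint CLT).** *Let Assumptions B.1 and B.2 hold and fix a probe. There are centred functions $\xi_t(W)$ and $\zeta_t(\alpha)$, whose covariances $V_t$ and $\Sigma_t$ are continuous in $t$, with the following property. Whenever $N,M,\tau\to\infty$ with $t=\tau/M\le T$,*
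$$\hat R_{N,M,\tau}=R_t+\frac1N\sum_i\xi_t(W_i)+\frac1M\sum_j\zeta_t(\alpha_j)+o_p(N^{-1/2})+O_p\big(M^{-1}+e^{-2\lambda\tau}\big).\tag{7}$$
*If $n=(1/N+1/M)^{-1}$ satisfies $\sqrt n\,e^{-2\lambda\tau}\to0$, then*
$$\operatorname{dist}\Big(\sqrt n(\hat R_{N,M,\tau}-R_t),\ \mathcal N\big(0,\tfrac nNV_t+\tfrac nM\Sigma_t\big)\Big)\to0.\tag{8}$$
*For the two-layer SiLU network, $V_0=V_\lambda$.*

The limit law in (2) is therefore the boundary case $t=0$, $N/M=0$. The next theorem determines how far it extends.

**Theorem 3 (Exact range of the kernel-limit CLT).** *Consider the two-layer SiLU network under Assumption B.1, with $v_\lambda\not\equiv0$. Let $M$ and $\tau$ depend on $N$, with $\tau\le TM$ and $\sqrt Ne^{-2\lambda\tau}\to0$. Then*
$$\sqrt N(\hat R_{N,M,\tau}-R_\lambda)\Rightarrow\mathcal N(0,V_\lambda)\tag{9}$$
*holds at every probe $(s,z,x)$ if and only if*
$$M/N\to\infty\qquad\text{and}\qquad\tau\sqrt N/M\to0.\tag{10}$$
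*Among sequences with $\tau=o(M)$, the equivalence also holds at any single probe where $\Sigma_0\ne0$ and $\dot R_0\ne0$. For every $\lambda$, some simulators have such a probe with $s=1$.*

Finally we consider SGD with step size $\eta$ and fixed batch size $B$. Each step replaces $P_N$ in (1) by the empirical law of $B$ fresh draws from $P_N$. Let $\hat R^{\rm sgd}$ be the endpoint after $\tau/\eta\in\mathbb N$ steps.

**Theorem 4 (Minibatch training).** *Let Assumptions B.1–B.3 hold, fix a probe, and put $n=(1/N+1/M+\eta/B)^{-1}$. If $N,M\to\infty$, $t=\tau/M\le T$ and $\sqrt n\,e^{-2\lambda\tau}\to0$, then*
$$\operatorname{dist}\Big(\sqrt n(\hat R^{\rm sgd}-R_t),\ \mathcal N\big(0,\tfrac nNV_t+\tfrac nM\Sigma_t+\tfrac{n\eta}B\Xi_t\big)\Big)\to0,$$
*where $\Xi_t$ is the deterministic matrix in (15).*

The proofs share one pattern. We add the solution of a linearized equation to a reference trajectory, check that the sum solves the perturbed system up to a second-order defect, and apply the stability estimate.

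## 5 CONCLUSION

Endpoint normality for neural FMPE requires neither infinite width nor frozen features. It persists for training times proportional to the width. Its covariance separates into contributions from the data, the initialization and the minibatches.

Several restrictions remain. The ridge parameter is fixed, so the centre is a regularized transport and not the exact posterior transport. The constants depend on $T$, and we do not treat $\tau/M\to\infty$. For deep networks the result is conditional on the initialization, with constants that depend on the architecture. Adaptive optimizers are not covered.

## A SETUP AND NOTATION

### A.1 Conventions

Write $\langle w\rangle=1+|w|$ and $\mathsf m=|a|+|\Delta|$. Along a training path, $1\le|a|\le\mathsf m\le C\sqrt S$. Matrices carry the Frobenius inner product, and $\|\cdot\|_Q$ and $\|\cdot\|_\rho$ are $L^2$ norms.

We take $K>P\mathsf m^4+\gamma[e^{|\alpha|^2/4}]+1$. Constants $C$ may depend on $K$, $T$, $\lambda$, the unit, the dimensions, the assumed moments and a bound on the probes. They never depend on $N$, $M$, $\epsilon$ or $\eta$.

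The symbol $\mathcal E$ denotes a function $Ce^{C|\alpha|}$, whose constants may change between occurrences. Admissibility gives $\|\mathcal E\|_\rho\le C$.

### A.2 Basic bounds

Assumption B.2 gives $|D_\omega^iF|\le C\langle\omega\rangle|a|^i$ for $i=1,2,3$. For states $|\omega|,|\omega'|\le\mathcal E$, with fields $f=\rho[F(\omega,\cdot)]$ and $f'=\rho[F(\omega',\cdot)]$, it also gives
$$|f|\le C|a|,\qquad|D_af|+|D_a^2f|\le C,\qquad|f-f'|+|D_a(f-f')|\le C|a|\,\|\omega-\omega'\|_\rho.\tag{11}$$
For any $r\in L^2(Q)$, the Cauchy–Schwarz inequality shows that $\Psi(w)=Q[r\varphi(w,a)^\top]$ satisfies
$$|\Psi(w)|\le C\langle w\rangle\|r\|_Q,\qquad|D\Psi|+|D^2\Psi|\le C\|r\|_Q.\tag{12}$$

Define $\Phi_w:L^2(\rho)\to L^2(Q)$ by $\Phi_w\beta=\rho[\beta\varphi(w,\cdot)]$. Then $\|\Phi_w\|\le C(1+\|w\|_\rho)$ and $\|\Phi_w-\Phi_{w'}\|\le C\|w-w'\|_\rho$. The integral formulas define $\Phi_w\beta$ at every input and $\Phi_w^*r=\Psi(w(\cdot))$ at every label.

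Along a solution, put $\Phi_t=\Phi_{w_t}$ and $G_t=\Phi_t^*\Phi_t$. The operator $G_t$ is positive semidefinite, and $|G_t\beta|\le\mathcal E\|\beta\|_\rho$.

### A.3 Linearization

Let $I_\epsilon(\beta,y)=(\epsilon\beta,y)$. Then (4) reads $I_\epsilon\dot\omega=\mathcal V_{Q,\rho}(\omega)$, where
$$\mathcal V_{Q,\rho}(\omega)=2Q\big[D_\omega F(\omega,a)^*(\Delta-\rho[F(\omega,a)])\big]-2\lambda(b,0).$$
This is minus the $L^2(\rho)$ gradient of $\mathcal J=\|r\|_Q^2+\lambda\|b\|_\rho^2$. When $\epsilon=0$, the expression $I_\epsilon\dot\omega$ means $(0,\dot w)$.

Put $J=D_\omega F(\omega_t(\alpha),a)$. The derivative of $\mathcal V_{Q,\rho}$ at $\omega_t$, in the direction $Y=(\beta,y)$, is
$$\mathcal A_tY=2Q\big[D_\omega^2F[Y]^*r_t-J^*\rho[JY]\big]-2\lambda(\beta,0).\tag{13}$$

For a field $f$ and a probe $(s,z,x)$, let $a_u^f=(u,\vartheta_u,x,1)$ be the sampling trajectory. Define $L_fh=\upsilon_s$, where
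$$\dot\upsilon_u=D_\vartheta f(a^f_u)\upsilon_u+h(a_u^f),\qquad\upsilon_0=0.\tag{14}$$
We abbreviate $L_t=L_{f_t}$. Finally, for any system at time $t$, put
$$H_u(a,\Delta)=2L_t\Phi_te^{-2u(\lambda+G_t)}\big[(\Delta-f_t(a))\varphi(w_t(\cdot),a)^\top\big].$$
It satisfies $|H_u|\le Ce^{-2\lambda u}\mathsf m^2$. With $H_u$ taken from $(P,\gamma,0)$, define
$$\Xi_t=\int_0^\infty\operatorname{Cov}_P(H_u)\,du.\tag{15}$$

## B ASSUMPTIONS

**Assumption B.1 (Sampling and moments).** The triples are i.i.d. with a fixed law, and $\mathbb ES(W)^2<\infty$.

**Assumption B.2 (Units).** The map $\varphi$ is $C^3$ and definable in the real field with exponentiation. For all $w$ and all $a\in\mathcal U$,
$$|\varphi|+|D_wD_a\varphi|\le C\langle w\rangle|a|,\qquad|D_w^i\varphi|\le C|a|^i\ \ (i=1,2,3),\qquad|D_a\varphi|+|D_a^2\varphi|\le C\langle w\rangle^2.$$

Functions built piecewise from finitely many arithmetic operations and exponentials are definable, and so are their derivatives. Since $|\sigma(u)|\le|u|$ and every derivative of $\sigma$ is bounded, the SiLU unit satisfies Assumption B.2.

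**Assumption B.3 (Only for SGD).** All moments of $S$ are finite, and $\eta\le(N+M)^{-c}$ for some fixed $c>0$.

## C STABILITY AND LINEAR RESPONSE

In this section Assumption B.2 holds, and $\omega$ solves an admissible system $(Q,\rho,\epsilon)$.

**Lemma C.1 (Stability).** *Let $\kappa\ge0$, and let $\delta_t\ge0$ be bounded and measurable. Assume that $\delta$ is constant if $\epsilon>0$, and that $\kappa=0$ if $\epsilon=0$. Let $Y=(\beta,y)$ be a path on $[t_0,T]$, of at most exponential growth in $\alpha$, with $|I_\epsilon Y_{t_0}|\le\epsilon\kappa\mathcal E$. Suppose that either*

*(a) $\tilde\omega=\omega+Y$ satisfies $|\tilde\omega|\le\mathcal E$ and $|I_\epsilon\dot{\tilde\omega}-\mathcal V_{Q,\rho}(\tilde\omega)|\le\mathcal E\delta_t$, or*

*(b) $|I_\epsilon\dot Y-\mathcal A_tY|\le\mathcal E\delta_t$.*

*Put $\bar\delta_t=\delta_t+\int_{t_0}^T\delta+\epsilon\kappa$ and $\iota_t=e^{-\lambda(t-t_0)/\epsilon}$, with $\iota=0$ if $\epsilon=0$. Then*
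$$|y_t|\le\mathcal E\bar\delta_t,\qquad|\beta_t|\le\mathcal E(\bar\delta_t+\kappa\iota_t),\qquad\|\beta_t\|_\rho\le C(\bar\delta_t+\kappa\iota_t^2).$$

*Moreover, let $g$ be continuous and of exponential growth. Then $I_\epsilon\dot Y=\mathcal A_tY+g_t$, $I_\epsilon Y_0=0$, has a unique continuous solution $Y[g]$ of exponential growth.*

By uniqueness, $Y[g]$ is linear in $g$. By Fubini's theorem and uniqueness, it commutes with expectations when $|g|/\mathcal E$ has an integrable bound.

**Lemma C.2 (Taylor expansion).** *Fix $t$. Let $|Y|\le\mathcal E\delta$ with $\delta\le C$, and let $\rho'$ be another admissible label law. Put*
$$\psi=(\rho'-\rho)[F(\omega_t,\cdot)],\qquad\ell=\rho[JY],\qquad\chi=(\rho'-\rho)[JY].$$
*Then $\tilde f=\rho'[F(\omega_t+Y,\cdot)]$ satisfies*
$$\tilde f=f_t+\psi+\ell+\chi+O(|a|^2\delta^2),\tag{16}$$
$$D_\omega F(\omega_t+Y,a)^*(\Delta-\tilde f)=J^*r_t+D_\omega^2F[Y]^*r_t-J^*(\psi+\ell+\chi)+O\big(\mathcal E(\mathsf m^4\delta^2+|a|^2|\psi|\delta)\big).\tag{17}$$

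**Lemma C.3 (The endpoint step).** *Let $f$ and $f+h$ be continuous fields obeying the first two bounds of (11). Put $[h]=\int_0^1(|h|+|D_\vartheta h|)(a^f_u)\,du$. Then*
$$|R(f+h)-R(f)|\le C[h],\qquad|R(f+h)-R(f)-L_fh|\le C[h]^2.$$
*Also $|L_fh'|\le C\int_0^1|h'(a_u^f)|\,du$ for every continuous $h'$.*

To compare data laws, let $\mathcal G_1$ consist of the coordinates of $\Delta$, $\varphi(w,a)/\langle w\rangle$ and $D_w\varphi(w,a)$, for all $w$. Let $\mathcal G_2$ contain these and the coordinates of $D_w^2\varphi(w,a)$. Define
$$\mathsf d_i(Q,Q')=\sup_{g\in\mathcal G_1,\ g'\in\mathcal G_i}|(Q'-Q)[gg']|.$$
These products are bounded by $C\mathsf m^{1+i}$. Hence $\mathsf d_1\le\mathsf d_2\le C$ for admissible laws.

**Lemma C.4 (Changing the data).** *Let $\omega'$ solve the admissible system $(Q',\rho,\epsilon)$, with field $f'_t$. Put $Y=Y[g]$, where $g=2(Q'-Q)[J^*r]$. Then for all $t\le T$,*
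$$|Y_t|+|\omega'_t-\omega_t|\le\mathcal E\mathsf d_1,\qquad\big|R(f_t')-R(f_t)-L_t\rho[JY_t]\big|\le C\mathsf d_1\mathsf d_2.$$

**Lemma C.5 (Sampling error).** *Under Assumption B.1, $\mathbb E\mathsf d_1(P,P_N)^2\le C/N$ and $\mathbb E\mathsf d_2(P,P_N)\le CN^{-1/4}$. If $\mathbb ES^3<\infty$, then $\mathbb E\mathsf d_2(P,P_N)^2\le C/N$.*

## D PROOFS

### D.1 Proof of Proposition 1

Let $\epsilon>0$. On the support of $\rho$, (4) is a finite-dimensional, locally Lipschitz ODE along which $\mathcal J$ decreases. Thus $\|r_t\|_Q\le\|\Delta\|_Q$. Every other label solves an ODE in the resulting field $\Psi_t$. By (12) and variation of constants,
$$|b_t|\le C\sup_{t'\le t}\langle w_{t'}\rangle,\qquad|\dot w_t|\le C|b_t|.$$
Gronwall's inequality gives the stated bounds and excludes blow-up.

Let $\epsilon=0$. The first equation of (4) is $\lambda b=\Phi_w^*r$, with $r=\Delta-\Phi_wb$. It determines
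$$r=r[w]:=\lambda(\lambda+\Phi_w\Phi_w^*)^{-1}\Delta.\tag{18}$$
We have $\|r[w]\|_Q\le\|\Delta\|_Q$, and $r[\cdot]$ is Lipschitz on bounded subsets of $L^2(\rho)$.

Given $w\in C([0,T];L^2(\rho))$, form $\Psi_t$ from $r[w_t]$ and solve
$$\dot w^+=2\lambda^{-1}D\Psi_t(w^+)^*\Psi_t(w^+),\qquad w_0^+=\alpha.$$
By (12), $|w^+|+|\dot w^+|\le C\langle\alpha\rangle$ for every input. The local Lipschitz constant of this ODE is at most $C\langle\alpha\rangle$. For two inputs bounded by $C\langle\alpha\rangle$, Gronwall's inequality therefore gives
$$|w_t^+-\tilde w_t^+|\le\mathcal E\int_0^t\|w-\tilde w\|_\rho.$$
Taking norms shows that some iterate of $w\mapsto w^+$ is a contraction. This proves existence and uniqueness.

By dominated convergence, $t\mapsto\Phi_t$ is $C^1$ in Hilbert–Schmidt norm, with bounded derivative. By (18), $r_t$ is $C^1$ in $L^2(Q)$, also with bounded derivative. The last claim follows from
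$$\lambda\dot b_t=Q[\dot r_t\varphi(w_t,a)^\top]+D\Psi_t(w_t)\dot w_t.\tag{19}$$
∎

### D.2 Proof of Lemma C.1

*Step 1: two differential inequalities.* We claim that in both cases
$$|\epsilon\dot\beta+2(\lambda+G_t)\beta|\le C|y|+\mathcal E(\|y\|_\rho+\delta_t),\tag{20}$$
$$|\dot y|\le C|\beta|+C\langle\alpha\rangle|y|+\mathcal E(\|\beta\|_\rho+\|y\|_\rho+\delta_t).\tag{21}$$
In case (b), these follow from (12), (13) and $\rho[JY]=\Phi_t\beta+O(|a|\|y\|_\rho)$.

In case (a), let $\tilde f$ and $\tilde\Psi$ belong to $\tilde\omega$. By (11) and (12), $D\tilde\Psi$ and $D^2\tilde\Psi$ are bounded. Moreover,
$$\tilde f-f=\Phi_t\beta+\rho\big[\tilde b\,(\varphi(\tilde w,\cdot)-\varphi(w,\cdot))\big]=\Phi_t\beta+O(|a|\|y\|_\rho).$$
Hence $\tilde\Psi(\tilde w)-\Psi(w)=-G_t\beta+O(|y|+\mathcal E\|y\|_\rho)$, which gives (20). For (21), write
$$D\tilde\Psi(\tilde w)^*\tilde b-D\Psi(w)^*b=D\tilde\Psi(\tilde w)^*\beta+\big(D\tilde\Psi(\tilde w)-D\tilde\Psi(w)\big)^*b+(D\tilde\Psi-D\Psi)(w)^*b.$$
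The coefficient of $|y|$ involves only the exact solution, for which $|b|\le C\langle\alpha\rangle$.

*Step 2: the fast variable.* Let $y_t^*=\sup_{t_0\le t'\le t}|y_{t'}|$ and $\nu_t=\|y_t^*\|_\rho<\infty$. Since $G_t\ge0$, the propagator of $-2(\lambda+G_t)/\epsilon$ contracts $L^2(\rho)$ at rate $2\lambda/\epsilon$. When $\epsilon=0$, we use $\|(\lambda+G_t)^{-1}\|\le1/\lambda$ instead. In both cases, (20) gives
$$\|\beta_t\|_\rho\le C(\nu_t+\delta_t+\kappa\iota_t^2).\tag{22}$$

Now move $G_t\beta$ to the right side of (20), bound it by $\mathcal E\|\beta\|_\rho$, and solve at each label. For $\epsilon>0$, the initial value contributes at most $\mathcal E\kappa(1+(t-t_0)/\epsilon)\iota_t^2\le\mathcal E\kappa\iota_t$. Thus
$$|\beta_t|\le Cy_t^*+\mathcal E(\nu_t+\delta_t+\kappa\iota_t).\tag{23}$$

*Step 3: the slow variable.* Put $\delta^\circ=\int_{t_0}^T\delta+\epsilon\kappa$. Insert (22) and (23) into (21), and use $\int\iota\le\epsilon/\lambda$. This yields
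$$y_t^*\le C\langle\alpha\rangle\int_{t_0}^ty^*+\mathcal E\Big(\delta^\circ+\int_{t_0}^t\nu\Big).$$
Gronwall's inequality at each label removes the first term at the cost of a factor $e^{CT\langle\alpha\rangle}$, which $\mathcal E$ absorbs. Taking norms and applying Gronwall's inequality again gives $\nu_T\le C\delta^\circ$. Therefore $y_T^*\le\mathcal E\delta^\circ$. Together with (22) and (23), this proves the estimates. It also proves uniqueness of $Y[g]$.

*Step 4: existence of $Y[g]$.* If $\epsilon>0$, solve the linear ODE on the support of $\rho$, and then at each other label.

If $\epsilon=0$, invert $\lambda+G_t$ in $L^2(\rho)$. This expresses $G_t\beta$, and hence $\beta$ at every label, in terms of $y$ and $g$. The remaining equation has the form
$$\dot y=\mathsf B_t(\alpha)y+\mathsf N_ty+\tilde g,\qquad|\mathsf B_t|\le C\langle\alpha\rangle,\quad|\mathsf N_ty|\le\mathcal E\|y\|_\rho,$$
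with continuous coefficients. Iterate, evaluating $\mathsf N_ty$ at the previous iterate. Each successive difference is bounded by $\mathcal E$ times the time integral of the $L^2(\rho)$ norm of the preceding one. The differences therefore decay factorially, and the iterates converge to a solution. ∎

### D.3 Proofs of Lemmas C.2–C.5

*Proof of Lemma C.2.* Taylor's formula with $|D_\omega^2F|\le\mathcal E|a|^2$ gives (16). Write $\tilde J=D_\omega F(\omega_t+Y,a)$. The left side of (17) equals
$$\tilde J^*r_t-J^*(\tilde f-f_t)-(\tilde J-J)^*(\tilde f-f_t).$$
In the first term, use $\tilde J=J+D_\omega^2F[Y]+O(\mathcal E|a|^3\delta^2)$ and $|r_t|\le C\mathsf m$. In the second, use (16). In the third, use $|\tilde J-J|\le\mathcal E|a|^2\delta$ and $|\tilde f-f_t|\le|\psi|+C|a|\delta$. ∎

*Proof of Lemma C.3.* The gap $\upsilon$ between the two sampling trajectories satisfies $|\dot\upsilon|\le C|\upsilon|+|h(a^f_u)|$. Thus $|\upsilon|\le C[h]$. Expanding $f+h$ at $a_u^f$ gives
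$$\dot\upsilon=D_\vartheta f\,\upsilon+h+D_\vartheta h\,\upsilon+O(|\upsilon|^2).$$
The last two terms have integral $O([h]^2)$. Subtract (14) and apply Gronwall's inequality. The bound on $L_f$ follows from (14) in the same way. ∎

By the linear growth in (11), sampling trajectories stay in a fixed bounded set. Powers of $|a|$ are therefore bounded along them.

*Proof of Lemma C.4.* Each coordinate of $r_t$ is a signed mixture of elements of $\mathcal G_1$, of total weight at most $C$. Each coordinate of $J$ is such a mixture of weight at most $\mathcal E$. Thus $|g|\le\mathcal E\mathsf d_1$, and Lemma C.1(b) gives $|Y|\le\mathcal E\mathsf d_1$.

Integrate (17), with $\rho'=\rho$, against $Q'$. Subtracting the equations for $\omega$ and $Y$ leaves
$$\mathcal V_{Q',\rho}(\omega+Y)-I_\epsilon(\dot\omega+\dot Y)=2(Q'-Q)\big[D_\omega^2F[Y]^*r-J^*\ell\big]+O(\mathcal E\mathsf d_1^2).$$
The bracket is a mixture of the products that define $\mathsf d_2$, of weight at most $\mathcal E\mathsf d_1$. The defect is therefore at most $\mathcal E\mathsf d_1\mathsf d_2$. Lemma C.1(a), applied to $(Q',\rho,\epsilon)$, gives
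$$|\omega'-\omega-Y|\le\mathcal E\mathsf d_1\mathsf d_2.$$
By (11) and (16), $h=f_t'-f_t$ satisfies $[h]\le C\mathsf d_1$ and $|h-\ell|\le C|a|^2\mathsf d_1\mathsf d_2$. Lemma C.3 completes the proof. ∎

*Proof of Lemma C.5.* We use two published facts.

- A family of sets definable in the real exponential field has finite VC dimension (Wilkie, 1996; Laskowski, 1992).
- For a pointwise separable VC-subgraph class with envelope $H$, the maximal deviation of $N$-sample means from their expectations has second moment at most $C\,\mathbb EH^2/N$. The constant depends only on the VC dimension (van der Vaart & Wellner, 1996, Theorems 2.6.7 and 2.14.1).

Our product classes are finite unions of definable families that are continuous in their parameters. Apply the bound to the i.i.d. pairs $(a_s,\Delta)$ at each fixed $s$, and integrate in $s$ using Jensen's inequality. This gives $\mathbb E\mathsf d_i^2\le CP\mathsf m^{2+2i}/N$, which proves the first and last claims.

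For the second claim, truncate to $\{\mathsf m\le A\}$. The truncated family is definable with $A$ as a parameter, so its VC dimension is bounded uniformly in $A$. We have $P[\mathsf m^6;\mathsf m\le A]\le KA^2$ and $P[\mathsf m^3;\mathsf m>A]\le K/A$. Hence $\mathbb E\mathsf d_2\le C(AN^{-1/2}+A^{-1})$. Take $A=N^{1/4}$. ∎

### D.4 Proofs of Theorem 1 and Corollary 1

*Proof of Theorem 1.* The condition on the initialization holds almost surely by the strong law of large numbers. Enlarge $K$ so that every $\gamma_M$ is admissible. For a system $(P,\rho,\epsilon)$, define
$$\xi(W)=L_t\,\rho\big[JY_t[g^W]\big],\qquad g^W=2(P_W-P)[J^*r].\tag{24}$$
The forcing is centred, and $|g^W|\le\mathcal ES(W)$. Hence $\xi$ is centred and $|\xi|\le CS$.

Let $\xi_{M,\tau}$ be (24) for $(P,\gamma_M,1/M)$ at $t=\tau/M$. On the event $\{P_N\mathsf m^4\le K\}$, linearity and Lemma C.4 bound the entire supremum in (5) by $C\mathsf d_1\mathsf d_2$. This event has probability tending to one, so Lemma C.5 gives both rates for (5).

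Lindeberg's replacement argument bounds the distance between $N^{-1/2}\sum_i\xi_{M,\tau}(W_i)$ and $\mathcal N(0,V_{M,\tau})$ by $C\mathbb E\min(S^2,S^3N^{-1/2})$. The left side of (6) is therefore at most
$$C\mathbb E\min(S^2,S^3N^{-1/2})+\mathbb E\min(2,C\sqrt N\mathsf d_1\mathsf d_2)+2\Pr(P_N\mathsf m^4>K).$$
All three terms tend to zero.

Suppose that $\mathbb ES^3<\infty$. The first term is then $O(N^{-1/2})$. So is the second, by the Cauchy–Schwarz inequality and Lemma C.5. For the third, recall that independent centred variables satisfy $\mathbb E|\sum U_i|^{3/2}\le2\sum\mathbb E|U_i|^{3/2}$ (von Bahr & Esseen, 1965). Take $U_i=(P_{W_i}-P)\mathsf m^4$ and apply Markov's inequality to obtain $O(N^{-1/2})$. ∎

*Proof of Corollary 1.* Take $M=1$. Let $w$ collect all hidden parameters, and let $\varphi(w,a)$ be the last hidden layer. For $w$ in a fixed ball, induction over the layers and the chain rule give
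$$|\varphi|\le C|a|,\qquad|D_w^iD_a^j\varphi|\le C|a|^i\quad(1\le i+j\le3).$$
After multiplication by a compactly supported, piecewise polynomial $C^3$ cutoff in $w$, the unit satisfies Assumption B.2.

For an admissible data law $Q$, the energy identity bounds the parameter displacement up to time $T$ by $(T\,Q|\Delta|^2)^{1/2}\le(TK)^{1/2}$. Choose the cutoff equal to one on a larger ball around the initialization. It then changes neither the population flow nor, on $\{P_N\mathsf m^4\le K\}$, the empirical flow. The preceding proof applies. ∎

### D.5 Proof of Theorem 2

We work on the event $\Omega_M$ that $\gamma_M$ is admissible. Its probability tends to one. Steps 1 and 2 use no property of $P$ other than admissibility.

*Step 1: eliminating the fast variable.* By Proposition 1, the solution of $(P,\gamma_M,0)$ satisfies the equations of $(P,\gamma_M,1/M)$ up to the defect $(\dot b/M,0)$. Apply Lemma C.1(a) with $\delta=1/M$ and $\kappa=1$. At time $t=\tau/M$, the two states differ in $L^2(\gamma_M)$ by at most
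$$C(M^{-1}+e^{-2\lambda\tau}).\tag{25}$$
By (11) and Lemma C.3, the same bound holds for their endpoints.

*Step 2: the initialization.* Let $\omega$ solve $(P,\gamma,0)$. For a label $\alpha'$, define
$$\psi_t^{\alpha'}=F(\omega_t(\alpha'),\cdot)-v_t,\qquad Y^{\alpha'}=Y\big[-2P[J^*\psi^{\alpha'}]\big],\qquad\zeta_t(\alpha')=L_t\big(\psi_t^{\alpha'}+\gamma[JY_t^{\alpha'}]\big).$$
All three are centred under $\alpha'\sim\gamma$. They satisfy
$$|\psi^{\alpha'}|\le C\langle\alpha'\rangle^2|a|,\quad|D_a\psi^{\alpha'}|\le C\langle\alpha'\rangle^3,\quad|Y^{\alpha'}|\le\mathcal E\langle\alpha'\rangle^2,\quad|\zeta_t(\alpha')|\le C\langle\alpha'\rangle^2.$$

Let $\psi$ and $Y$ be the averages of $\psi^{\alpha_j}$ and $Y^{\alpha_j}$ over $j\le M$. Put $\delta_t=\|\psi_t\|_P+\int_0^T\|\psi\|_P$. Independence gives $\mathbb E\delta_t^2\le C/M$, and Lemma C.1(b) gives $|Y_t|\le\mathcal E\delta_t$ at every label. On $\Omega_M$ we also have $\delta_t\le C$.

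Apply Lemma C.2 with $\rho=\gamma$ and $\rho'=\gamma_M$. The cross term is
$$\chi_t=\frac1{M^2}\sum_{j,j'}\Big(J(\alpha_j)Y_t^{\alpha_{j'}}(\alpha_j)-\gamma\big[JY_t^{\alpha_{j'}}\big]\Big).$$
As a function of two labels, the summand is centred in each one separately. It is bounded by $\mathcal E(\alpha_j)\mathcal E(\alpha_{j'})|a|$. Off-diagonal terms are thus orthogonal unless they involve the same unordered pair, and there are only $M$ diagonal terms. Consequently,
$$\mathbb E|\chi_t(a)|^2\le C|a|^2/M^2.$$

By (17), the defect of $\omega+Y$ in the system $(P,\gamma_M,0)$ is at most $\mathcal E(\delta_t^2+\|\chi_t\|_P)$. Let $\omega'$ solve that system, with field $f'$. Lemma C.1(a) gives
$$|\omega'_t-\omega_t-Y_t|\le\mathcal E\delta_t',\qquad\text{where }\sup_t\mathbb E\delta_t'\le C/M.$$
By (11) and (16), $h=f'_t-v_t$ satisfies
$$h=\psi_t+\gamma[JY_t]+\chi_t+O\big(|a|^2(\delta_t^2+\delta_t')\big),\qquad[h]\le[\psi_t]+C(\delta_t+\delta_t').$$
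The sampling trajectory of $v_t$ is deterministic. Hence $\mathbb E[\psi_t]^2\le C/M$ and $\mathbb E|L_t\chi_t|\le C/M$. Lemma C.3 now yields
$$R(f_t')=R_t+\frac1M\sum_j\zeta_t(\alpha_j)+O_p(M^{-1})\tag{26}$$
along any deterministic sequence of times $t\le T$.

*Step 3: the influence function.* Let $\xi_t$ be (24) for $(P,\gamma,0)$. Fix a triple $W$. For small $\theta>0$, the law $Q_\theta=(1-\theta)P+\theta P_W$ is admissible, and $\mathsf d_1\mathsf d_2\le C\theta^2S^{5/2}$ for the pair $(P,Q_\theta)$.

Consider the change in the endpoint when $P$ is replaced by $Q_\theta$, divided by $\theta$. By Lemma C.4, this quotient is within $C\theta S^{5/2}$ of $\xi_{M,\tau}(W)$ for the finite network. It is equally close to $\xi_t(W)$ for the limit system. By Steps 1 and 2, applied to both $P$ and $Q_\theta$, the two quotients differ by $o_p(1)$. Letting $\theta\downarrow0$ shows that $\xi_{M,\tau}(W)-\xi_t(W)\to0$ in probability.

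On $\Omega_M$ this difference is bounded by $CS(W)$. Dominated convergence gives
$$\mathbb E\big[1_{\Omega_M}|\xi_{M,\tau}(W)-\xi_t(W)|^2\big]\to0.$$
Given the initialization, the differences at $W_1,\dots,W_N$ are i.i.d. and centred. Their average is therefore $o_p(N^{-1/2})$.

*Step 4: conclusion.* The bound $C\mathsf d_1\mathsf d_2$ from Section D.4 has a uniform constant on $\Omega_M$. Combining it with (25), (26) and Step 3 proves (7). The two sums in (7) are independent, and their terms have square-integrable envelopes that do not depend on $t$. Lindeberg's argument gives (8). Continuity of $V_t$ and $\Sigma_t$ follows from continuity of the linearized solutions and dominated convergence.

For the SiLU unit, the field of $(P_N,\gamma,0)$ at $t=0$ is $\hat v_{N,\lambda}$. Lemmas C.4 and C.5 then give the CLT in (2) with covariance $V_0$. Hence $V_0=V_\lambda$. ∎

### D.6 Proof of Theorem 3

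*Step 1: sufficiency.* The hypotheses force $\tau,M\to\infty$. Proposition 1, (11) and Lemma C.3 give
$$R_t=R_0+t\dot R_0+o(t),\qquad\dot R_0=L_0\dot v_0.\tag{27}$$
Under (10), we have $n/N\to1$, $\sqrt N(R_t-R_0)\to0$ and $V_t\to V_\lambda$. Thus (8) implies (9).

*Step 2: two identities.* Along $(P,\gamma,0)$, we have $\lambda\|b_t\|_\gamma^2=\langle r_t,v_t\rangle_P$. Hence $\mathcal J=\langle r_t,\Delta\rangle_P$. The gradient structure gives $\dot{\mathcal J}=-\|\dot w_t\|_\gamma^2$.

Define $\Pi h=h-\Phi_0(\lambda+G_0)^{-1}\Phi_0^*h$. On $L^2(P)$ this operator is self-adjoint, and $\Pi\Delta=r_0$. These facts give
$$\langle\dot v_t,\Delta\rangle_P=\|\dot w_t\|_\gamma^2,\qquad\langle\Pi v_0,\Delta\rangle_P=\lambda\|b_0\|_\gamma^2.\tag{28}$$

The function $b_0=\Psi_0/\lambda$ is $C^1$. It vanishes at $\alpha=0$ because $\sigma(0)=0$, and it is not identically zero because $v_\lambda\not\equiv0$. Therefore $\dot w_0=\lambda\nabla|b_0|^2\not\equiv0$. By (28), the continuous fields $\dot v_0$ and $\Pi v_0$ are nonzero. Integrating the first identity also shows that $v_t\ne v_0$ for every $t>0$.

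*Step 3: nondegenerate probes.* The sampling trajectories of $v_0$ cover $\mathcal U$. By (14), a continuous field $h$ with $L_0h=0$ at every probe must vanish. Hence $\dot R_0\ne0$ at some probe, and $L_0\Pi v_0\ne0$ at some probe.

At $t=0$ the linearized equation has $y=0$, so $\zeta_0(\alpha')=L_0\Pi\psi_0^{\alpha'}$. This function is continuous in $\alpha'$ and equals $-L_0\Pi v_0$ at the origin. Thus $L_0\Pi v_0\ne0$ implies $\Sigma_0\ne0$.

*Step 4: necessity.* Assume (9) at every probe. Pass to any subsequence on which $t\to t_*$ and $n/M\to\mu\in[0,1]$. By (7), $R_{t_*}=R_0$ at every probe. Hence $v_{t_*}=v_0$, and so $t_*=0$. Now (8) and (9) give
$$\sqrt n(\hat R-R_t)\Rightarrow\mathcal N\big(0,(1-\mu)V_0+\mu\Sigma_0\big),\qquad\sqrt n(\hat R-R_0)\Rightarrow\mathcal N\big(0,(1-\mu)V_0\big).$$
The two sequences differ by a deterministic vector, which must be bounded by tightness. Comparing means and covariances of the limits yields $\mu\Sigma_0=0$ and $\sqrt n(R_t-R_0)\to0$. By Step 3 and (27), $\mu=0$ and $\sqrt N\,t\to0$. This proves (10).

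If $\tau=o(M)$, then $t_*=0$ from the outset. The argument then needs only one probe with $\Sigma_0\neq0$ and $\dot R_0\ne0$.

*Step 5: an example with $s=1$.* Let $W=\theta W'$, where $W'$ satisfies Assumption B.1 and $\mathbb E\Delta'\ne0$. Use the probe $(1,0,0)$ and let $\theta\downarrow0$. The inputs converge to $a_s^\circ=(s,0,0,1)$, and $\Phi_0$ converges in Hilbert–Schmidt norm on the common probability space of $(W',s)$.

By (18), $b_0/\theta$ and its gradient converge pointwise to a $C^1$ function $b^\circ$ and its gradient. We have $b^\circ(0)=0$. Also $b^\circ\not\equiv0$, because its ridge equation has the nonzero right side $\mathbb E\Delta'\int_0^1\sigma(\alpha^\top a_s^\circ)\,ds$. By Fatou's lemma, the right sides of (28) at $t=0$ are at least $c\theta^4$ and $c\theta^2$ respectively.

By (12), (18) and (19), the quantities $b_0$, $\dot w_0$ and $\dot b_0$ are bounded by $C\langle\alpha\rangle$ times $\theta$, $\theta^2$ and $\theta^3$ respectively. Hence $|h|+|D_ah|\le C\theta^i|a|$ for $(h,i)=(\dot v_0,3)$ and for $(h,i)=(\Pi v_0,1)$. The sampling trajectory stays within $O(\theta)$ of $a^\circ$, and $D_\vartheta v_0=O(\theta)$. In both cases,
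$$c\theta^{i+1}\le\langle h,\Delta\rangle_P=\theta\,\mathbb E\Delta'\cdot L_0h+O(\theta^{i+2}).$$
For small $\theta$ this forces $L_0h\ne0$. Thus $\dot R_0\ne0$ and $\Sigma_0\ne0$. ∎

### D.7 Proof of Theorem 4

Condition on the data and the initialization. Put $Q=P_N$, $\rho=\gamma_M$ and $\epsilon=1/M$, and let $\omega$ be the gradient flow. The symbol $\Lambda$ denotes a deterministic quantity of size $\eta^{-o(1)}$, which may change between occurrences.

With probability tending to one, the system is admissible and $\max_iS(W_i)\le\Lambda$, by Assumption B.3. Admissibility gives $|\alpha_j|^2\le4\log(KM)$, so $\mathcal E(\alpha_j)\le\Lambda$. Let $|\cdot|_\infty$ be the maximum over the $M$ labels. Write $Q_l$ for the minibatch law at step $l$, and omit $\rho$ from $\mathcal V$. Within $|\cdot|_\infty$-distance one of the flow, the maps $\mathcal V_Q$ and $\mathcal V_{Q_l}$ and their first two derivatives are bounded by $\Lambda$.

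*Step 1: impulse response.* Let $\mathcal K(t,t_0)g$ be the value at time $t$ of the solution of $I_\epsilon\dot Y=\mathcal AY$ with $I_\epsilon Y_{t_0}=g$. For $|g|\le\mathcal E$, Lemma C.1(b) with $\kappa=1/\epsilon$ gives
$$|\mathcal K(t,t_0)g|\le\mathcal E\varpi(t-t_0),\qquad\varpi(u)=1+\epsilon^{-1}e^{-\lambda u/\epsilon}.\tag{29}$$
We have $\int_0^T\varpi\le C$ and $\int_0^T\varpi^2\le C/\epsilon$. Put $t_l=l\epsilon\eta$. By the Cauchy–Schwarz inequality, the squares of the integrals of $\varpi$ over the grid intervals sum to at most $C\eta$.

*Step 2: linearizing SGD.* Let $\hat\omega$ interpolate the SGD iterates linearly on this grid, and put $Y=\hat\omega-\omega$. On $(t_l,t_{l+1})$ we have $I_\epsilon\dot{\hat\omega}=\mathcal V_{Q_l}(\hat\omega_{t_l})$. Hence $I_\epsilon\dot Y=\mathcal AY+g^1+g^2+g^3$, where
$$g^1=(\mathcal V_{Q_l}-\mathcal V_Q)(\omega_{t_l}),\qquad g^2=(\mathcal V_{Q_l}-\mathcal V_Q)(\hat\omega_{t_l})-g^1,$$
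$$g^3=\mathcal V_Q(\hat\omega_{t_l})-\mathcal V_Q(\omega)-\mathcal AY.$$

Stop at the first grid time at which $|Y|_\infty>\eta^{1/3}$, and set $g^2=g^3=0$ from then on. Before stopping, both paths move by at most $\Lambda\eta$ per step. Therefore
$$|g^1|_\infty\le\Lambda,\qquad|g^2|_\infty\le\Lambda\eta^{1/3},\qquad|g^3|_\infty\le\Lambda\eta^{2/3}.$$

Both $g^1$ and $g^2$ are martingale differences in $l$, and $\mathcal K$ is deterministic under our conditioning. Apply the Azuma–Hoeffding inequality to each coordinate of $\int\mathcal Kg^1$ and $\int\mathcal Kg^2$ at each grid time. Allowing a factor $\log(1/\eta)$ makes each failure probability at most $2e^{-\log^2(1/\eta)/2}$. There are at most $\eta^{-C}$ coordinates and times. With probability tending to one, at all grid times,
$$\Big|\int\mathcal Kg^1\Big|_\infty\le\Lambda\eta^{1/2},\qquad\Big|\int\mathcal Kg^2\Big|_\infty\le\Lambda\eta^{5/6},\qquad\Big|\int\mathcal Kg^3\Big|_\infty\le\Lambda\eta^{2/3}.$$

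Up to and including the stopping time, $Y$ is the sum of these three integrals. The sum is smaller than $\eta^{1/3}$ for small $\eta$, so stopping never occurs. By (11), (16) and Lemma C.3,
$$\hat R^{\rm sgd}-\hat R_{N,M,\tau}=\sum_l\mathsf z_l+o_p(\eta^{1/2}),\qquad\mathsf z_l=L_t\,\rho\Big[J\int_{t_l}^{t_{l+1}}\mathcal K(t,t')g^1\,dt'\Big].$$

The $\mathsf z_l$ are independent and centred. With $u_l=\tau-l\eta$, (29) gives
$$|\mathsf z_l|\le C\eta\,(\epsilon+e^{-\lambda u_l})\,(Q_l+Q)\mathsf m^2.\tag{30}$$
Thus $\sum_l\mathbb E|\mathsf z_l|^3\le\Lambda\eta^2=o(\eta^{3/2})$. By Lindeberg's argument, $\eta^{-1/2}\sum_l\mathsf z_l$ is asymptotically Gaussian with covariance $\eta^{-1}\sum_l\operatorname{Cov}\mathsf z_l$.

*Step 3: freezing the coefficients.* Fix $A<\infty$. By (30), the steps with $u_l>A$ contribute at most $C(\epsilon+e^{-2\lambda A})$ to this covariance.

Let $u=(t-t')/\epsilon\le A$ and $|g|\le\mathcal E$, and write $(\beta,y)=\epsilon\mathcal K(\cdot,t')g$. Lemma C.1 gives $|y|\le\epsilon\mathcal E$. By Proposition 1, $G$ varies by $O(A\epsilon)$ on $[t',t]$. Hence (20) implies
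$$\|\beta_t-e^{-2u(\lambda+G_t)}g_b\|_\rho\le C_A\epsilon,$$
where $g_b$ is the first component of $g$.

For $g^1$, this component is $2(Q_l-Q)[r_{t_l}\varphi(w_{t_l},a)^\top]$. By (25), applied to $Q$, and Proposition 1,
$$\|\omega_{t_l}-\omega_t\|_\rho\le C_A(\epsilon+e^{-2\lambda\tau})\to0.$$
Uniformly over $u_l\le A$, we conclude that
$$\mathsf z_l=\eta\,(Q_l-Q)H_{u_l}+o(\eta)\,(Q_l+Q)\mathsf m^2,$$
where $H$ belongs to the system $(Q,\rho,\epsilon)$. Since $|\partial_uH_u|\le C\mathsf m^2$, we may pass from Riemann sums to integrals. Letting $A\to\infty$ afterwards gives
$$\eta^{-1}\sum_l\operatorname{Cov}\mathsf z_l=\frac1B\int_0^\infty\operatorname{Cov}_Q(H_u)\,du+o(1).\tag{31}$$

*Step 4: the limit covariance.* It suffices to treat subsequences on which $t\to t_*$. By Lemma C.4 and Steps 1–2 of Section D.5, the network state differs from that of $(P,\gamma,0)$ by $o_p(1)$ in $L^2(\gamma_M)$. Consider $f_t$, $D_\vartheta f_t$ and the kernel
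$$\mathsf k(a,a')=\rho[\varphi(w_t,a)^\top\varphi(w_t,a')].$$
By the law of large numbers and equicontinuity, these converge locally uniformly, in probability, to their counterparts for $(P,\gamma,0)$ at $t_*$. The sampling trajectory and the coefficients of (14) converge with them.

Expand $e^{-2uG_t}$ in its power series. For $r\in\mathbb R^d$,
$$\Phi_tG_t^i[r\varphi(w_t,a)^\top](a')=r\int\mathsf k(a,a_1)\,\mathsf k(a_1,a_2)\cdots\mathsf k(a_i,a')\,dQ^{\otimes i}.$$
We have $|\mathsf k(a,a')|\le C|a||a'|$, and almost surely $P_N\to P$ weakly with bounded moments of every order. Each term therefore converges locally uniformly in probability. The bound $C^{i+1}|r||a||a'|$ allows the terms to be summed, so $H_u$ converges as well. Since $|H_u|\le Ce^{-2\lambda u}\mathsf m^2$, the right side of (31) tends in probability to $\Xi_{t_*}/B$. The same argument gives $\Xi_t\to\Xi_{t_*}$.

The conditional law of $\eta^{-1/2}(\hat R^{\rm sgd}-\hat R_{N,M,\tau})$ thus converges in probability to the deterministic law $\mathcal N(0,\Xi_{t_*}/B)$. This term is consequently asymptotically independent of the data and the initialization. Adding it to (7), whose remainders are $o_p(n^{-1/2})$, proves the theorem. ∎
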